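# Sharp communication bounds for computing singular values to high relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed precision thin SVD of Carson, Ma, and Shao uses one global reduction, whose messages must grow by about $n^2$ bits whenever the condition number $\kappa$ of the $n$-column input doubles. We determine how far this rate can be lowered when only communicated bits are charged and local arithmetic is exact. Up to lower-order terms and $n$ scaling exponents, one reduction with messages of $\lfloor n^2/4\rfloor\log_2\kappa+\frac12n(n+1)\log_2(1/\varepsilon)$ bits gives relative accuracy $\varepsilon$ under any column scaling. Both coefficients are optimal for deterministic reductions, and no deterministic algorithm improves the first by synchronizing more often. Randomization and interaction together halve it. For two processes, fixed $n\ge3$, small fixed $\varepsilon$, and singular values in $[1/\kappa,1]$, the optimal cost of computing the singular values is $(\lfloor n^2/8\rfloor+o(1))\log_2\kappa$ bits.

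**Keywords:** singular value decomposition, high relative accuracy, Gram matrix, communication lower bounds

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank, with its rows distributed over several processes. We ask how many bits the processes must exchange to obtain numbers $\hat\sigma_k$ with

$$|\hat\sigma_k-\sigma_k(A)|\le\varepsilon\,\sigma_k(A),\qquad k=1,\dots,n.\tag{1}$$

Write $A=BD$, where $D$ is the diagonal matrix of column norms. Since the work of Demmel and Veselić [8], the aim has been to achieve (1) at a cost that depends on $\kappa(B)$ rather than $\kappa(A)$. Building on mixed precision Cholesky QR [18], Carson, Ma, and Shao [3] do so with a single synchronization. They sum the local Gram matrices in a higher precision $\boldsymbol u_h$ and apply a Jacobi method, obtaining $\varepsilon=O(\boldsymbol u)+O(\boldsymbol u_h)\kappa^2(B)$ in working precision $\boldsymbol u$. Each transmitted entry therefore needs about $2\log\kappa(B)+\log(1/\varepsilon)$ bits. Tall-and-skinny QR (TSQR), which is also a reduction [7, 11], removes the factor 2.

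We show that neither rate is optimal, and we find the optimal ones. They are listed in Table 1. In terms of error bounds, an average of $t$ transmitted bits per entry gives an error of about $2^{-t}\kappa^{\alpha}(B)$, where $\alpha=2\lfloor n^2/4\rfloor/(n^2+n)<1/2$. No deterministic reduction has a smaller exponent.

*Table 1. Coefficient of $\log\kappa$ in the number of bits, for two processes, singular values in $[1/\kappa,1]$, fixed $n\ge3$, and small fixed $\varepsilon$.*

| Method | Coefficient | Reference |
|---|---|---|
| Gram matrix | $n(n+1)$ | [3] |
| TSQR | $n(n+1)/2$ | [7] |
| Best deterministic protocol, with one message or many | $\lfloor n^2/4\rfloor$ | Theorems 1 and 2 |
| Best randomized protocol with one message and failure probability $o(1)$ | $\lfloor n^2/4\rfloor$ | Theorems 1 and 2 |
| Best randomized protocol | $\lfloor n^2/8\rfloor$ | Theorems 3 and 4 |

Lower bounds in communication-avoiding linear algebra count words and messages [7]. Bit counts are known for singularity testing and linear systems with $t$-bit integer entries [4, 9, 16, 17], up to constant or logarithmic factors. Such matrices can have $\log\kappa$ of order $nt$, so a bound of order $n^2t$ translates only into $n\log\kappa$. For approximate problems over the reals, $\Omega(n^2)$ bits are needed to count eigenvalues deterministically [19] and to find an approximate null vector with one message [6]. Over a finite field $\mathbb F$, rank and determinant problems need $\Omega(n^2\log|\mathbb F|)$ bits even with randomization [12, 13, 15]. We know of no earlier $\Omega(n^2\log\kappa)$ bound for randomized interactive protocols achieving (1), and of no earlier sharp coefficient.

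Several of our tools are borrowed. The encoder rounds by Babai's nearest plane rule [1]. Theorem 2 adapts standard packing, equality, and augmented indexing arguments [5, 6, 10]. Theorem 3 uses a real analogue of the test functions of [12, 15], whose Fourier transforms vanish on singular matrices. Ghadiri et al. [9] use harmonic analysis in a precision-dependent lower bound for inner products, and they omit predictable leading bits in an iterative solver. Theorem 4 also omits such bits, in the manner of Slepian and Wolf [14].

Section 2 describes the one-reduction algorithm, and Section 3 analyzes it. Section 4 contains the lower bounds. Section 5 constructs a protocol that attains the randomized one.

Throughout, $n\ge3$, and the parameters $\kappa\ge20$ and $0<\varepsilon\le1/2$ are known to all processes. Local computation is exact and free. We set $N=n(n+1)/2$ and take logarithms to base 2. We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the Loewner order, and $\operatorname{diag}(M)$ for the diagonal part of $M$. Singular values are in decreasing order. Constants in $O(\cdot)$ are absolute, and those in $O_n(\cdot)$ depend only on $n$. Finally, $\mathcal A_\kappa$ is the set of $n$-column matrices whose singular values all lie in $[1/\kappa,1]$.

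## 2 Variable precision thin SVD algorithm

Algorithm 1 keeps the three steps of [3]: it reduces the Gram matrix, diagonalizes it, and forms the left singular vectors locally. The change is in how a Gram matrix is transmitted.

> **Algorithm 1.** Thin SVD with one compressed reduction
>
> **Input:** Row blocks $A_i$ at the leaves of a reduction tree with $\ell$ levels, and parameters $\kappa,\varepsilon$.
>
> 1. Set $\eta=\varepsilon/(6\ell)$. Leaf $i$ encodes $A_i^\top A_i$ by Algorithm 2.
> 2. Every other node decodes the messages of its children, adds the results, and encodes the sum.
> 3. The root broadcasts its message, which decodes to $\hat M$.
> 4. Every process computes the spectral decomposition $\hat M=\hat V\hat\Sigma^2\hat V^\top$ and its own rows of $\hat U=A\hat V\hat\Sigma^{-1}$.

### 2.1 Encoder used in Algorithm 1

The encoder stores entry $(i,j)$ of a pivoted Cholesky factor $R$ to an absolute accuracy proportional to $R_{jj}$. To keep the relative error small at this coarse accuracy, it carries out each rounding by adding a multiple of a row of $R$. Zero rows and columns of the input are flagged and omitted.

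> **Algorithm 2.** Encoder for a positive semidefinite matrix $M$
>
> 1. Let $\Delta$ be diagonal, with powers of two satisfying $\Delta_{jj}^2\le M_{jj}<4\Delta_{jj}^2$. Set $G=\Delta^{-1}M\Delta^{-1}+\kappa^{-2}I$.
> 2. Compute the Cholesky factorization $\Pi^\top G\Pi=R^\top R$ with diagonal pivoting.
> 3. Set $\zeta=\eta/(8n)$. Let $g_j$ be the power of two in $(\zeta R_{jj}/2,\ \zeta R_{jj}]$.
> 4. For each $i$, start with $x=R(i,:)$. For $j=i,\dots,n$, add to $x$ the multiple $F_{ij}R(j,:)$ that moves $x_j$ to the nearest multiple of $g_j$. Set $\hat R(i,:)=x$.
> 5. Send $\Delta$, $\Pi$, the $g_j$, and the integers $\hat R_{ij}/g_j$ for $i\le j$.
>
> The message decodes to $\mathcal E(M)=\Delta\bigl((1+\eta/3)\,\Pi\hat R^\top\hat R\,\Pi^\top-\kappa^{-2}I\bigr)\Delta$.

## 3 Accuracy and message length

The following theorem assumes nothing about the individual blocks, which may be rank deficient.

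**Theorem 1.** *If $\kappa(B)\le\kappa$, then Algorithm 1 produces*

$$A^\top A\preceq\hat M\preceq(1+\varepsilon)A^\top A.\tag{2}$$

*Consequently (1) holds, $A=\hat U\hat\Sigma\hat V^\top$, and $\|\hat U^\top\hat U-I\|\le\varepsilon$. Apart from the $n$ binary exponents of $\Delta$, every message has length at most*

$$\lfloor n^2/4\rfloor\log\kappa+N\log(1/\varepsilon)+O\bigl(n^2\log(n\ell)+n\log\log\kappa\bigr).\tag{3}$$

*Proof.* We bound the error of one encoding, then its propagation, and then the length.

**Error of one encoding.** Define $\Gamma(M)=M+\kappa^{-2}\operatorname{diag}(M)$. In Line 4 of Algorithm 2, step $j$ leaves the earlier entries of $x$ unchanged, and $|F_{ij}|\le\zeta/2$. Hence $\hat R=(I+F)R$, with $F$ upper triangular and $\|F\|\le\eta/16$. Both numbers $(1+\eta/3)(1\pm\eta/16)^2$ lie in $[1,1+\eta]$, so

$$M\preceq\mathcal E(M)\preceq M+\eta\,\Delta G\Delta\preceq M+\eta\,\Gamma(M).\tag{4}$$

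**Error at the root.** The map $\Gamma$ is linear and order preserving, and $\Gamma(\Gamma(M))\preceq3\Gamma(M)$ for $M\succeq0$. Let $M_v$ be the exact Gram matrix of the rows below a node $v$. Suppose the matrix $S$ encoded at $v$ satisfies $M_v\preceq S\preceq M_v+e\,\Gamma(M_v)$. By (4), $\mathcal E(S)$ satisfies the same inequalities with $e'=e+\eta(1+3e)$, that is, $1+3e'=(1+3\eta)(1+3e)$.

We start from $e=0$ at the leaves, so after the root is encoded, $3e\le\exp(\varepsilon/2)-1\le\varepsilon$. Since $\|B\|\ge1$, we have $B^\top B\succeq\kappa^{-2}I$, and hence $\Gamma(A^\top A)\preceq2A^\top A$. This proves (2). Monotonicity of eigenvalues gives (1), and a congruence by $\hat V\hat\Sigma^{-1}$ gives $(1+\varepsilon)^{-1}I\preceq\hat U^\top\hat U\preceq I$.

**Length of a message.** Pivoting ensures that $\sqrt5\ge R_{11}\ge\dots\ge R_{nn}\ge1/\kappa$ and $|R_{ij}|\le R_{ii}$. Thus $g_1\ge\dots\ge g_n\ge g_1/(5\kappa)$ and $|\hat R_{ij}|\le2R_{ii}\le4g_i/\zeta$. The integer $\hat R_{ij}/g_j$ therefore fits in $\log(g_i/g_j)+\log(1/\zeta)+O(1)$ bits. Moreover,

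$$\sum_{i<j}\log\frac{g_i}{g_j}=\sum_{k=1}^{n-1}k(n-k)\log\frac{g_k}{g_{k+1}}\le\lfloor n^2/4\rfloor\log(5\kappa).$$

The permutation and the $g_j$ take $O(n\log n+n\log\log\kappa)$ bits, and they determine the lengths of the integer fields. This proves (3). ∎

**Remark 1.** For $A\in\mathcal A_\kappa$ and two processes, no exponents are needed. Process 1 encodes $A_1^\top A_1$ with $\Delta=I$ and $\eta=\varepsilon/2$, and process 2 adds $A_2^\top A_2$. The error lies between $0$ and $\eta(A_1^\top A_1+\kappa^{-2}I)\preceq\varepsilon A^\top A$.

## 4 Lower bounds

We use the standard two-party model [10], with messages that depend measurably on the inputs. Process $i$ holds a block $A_i$ with at least $n$ rows, and process 2 outputs the $\hat\sigma_k$. The blocks below are padded with zero rows as needed. The cost of a protocol is the largest number of bits it exchanges.

A randomized protocol may use shared random bits. It has failure probability $\beta$ if (1) holds with probability at least $1-\beta$ for every $A\in\mathcal A_\kappa$. A protocol is *one-way* if it consists of a single message from process 1.

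With more processes, the bounds apply to the traffic across any cut. The one-way bounds apply to the messages leaving the leaves of a reduction. Since $\kappa(B)\le\sqrt n\,\kappa(A)$, all bounds also hold for algorithms that assume $\kappa(B)\le\kappa$, provided $\kappa\ge20\sqrt n$.

### 4.1 Deterministic and one-way protocols

**Theorem 2.** *Let $q=\lfloor n^2/4\rfloor$, and consider protocols that achieve (1) on $\mathcal A_\kappa$.*

*(a) A deterministic protocol with any number of rounds costs at least $q\log\kappa-O(n^2\log n)$.*

*(b) A deterministic one-way protocol costs at least $q\log\kappa+N\log(1/\varepsilon)-O(n^2\log n)$.*

*(c) For fixed $n$, a randomized one-way protocol costs at least $(q-o(1))\log\kappa$ as $\kappa\to\infty$ and $\beta\to0$.*

*Proof.* Let $k=\lfloor n/2\rfloor$ and $\delta=10/\kappa$. Below, $X$ and $Y$ are $k\times(n-k)$ matrices with entries in $[0,1/n]$. Each has $q$ entries and norm at most $1/2$. Put

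$$F_X=\begin{bmatrix}I&X\\0&\delta I\end{bmatrix}.$$

The singular values of $F_X$ lie in $[2\delta/3,\,3/2]$.

**Proof of (a).** Take $A_1=F_X/4$ and $A_2=[\,I\ \ Y\,]/4$, so that $A\in\mathcal A_\kappa$. One block column operation and one block row operation turn $4A$ into the direct sum of $I_k$ and $\left[\begin{smallmatrix}\delta I\\Y-X\end{smallmatrix}\right]$. These operations change singular values by factors of at most $3/2$ and $2$, respectively. Hence (1) implies

$$\tfrac16\,d(X,Y)\le4\hat\sigma_{k+1}\le6\,d(X,Y),\qquad d(X,Y)=\sqrt{\delta^2+\|X-Y\|^2}.\tag{5}$$

If the entries of $X$ and $Y$ are multiples of $40\delta$, the output decides whether $X=Y$. There are at least $(40n\delta)^{-q}$ such matrices. A deterministic equality test on $K$ values needs at least $\log K$ bits [10], which proves (a).

**Proof of (b).** By (a), we may assume $\varepsilon\le1/(100n^2)$. Take $A_1=G^{1/2}F_X/4$. Here the entries of $X$ are multiples of $4\delta$, and $G-I$ is symmetric with entries in $[0,1/(2n)]$ that are multiples of $28n\varepsilon$. Then $\frac12I\preceq G\preceq\frac32I$, and the singular values of $A_1$ lie in $[1/\kappa,1/2]$.

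Suppose that $(X,G)$ and $(X',G')$, with Gram matrices $M$ and $M'$, produce the same message. Let $v^\top M^{-1}v=1$, so that $\|v\|\le1/2$. Give process 2 first the zero row and then the row $v^\top$. In each case the two inputs lie in $\mathcal A_\kappa$ and have the same output. Their Gram determinants therefore agree within a factor $\bigl(\frac{1+\varepsilon}{1-\varepsilon}\bigr)^{2n}$. Since $\det(M+vv^\top)=(1+v^\top M^{-1}v)\det M$, we obtain

$$1+v^\top M'^{-1}v\le2\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^{4n}\le2+18n\varepsilon.$$

Thus $M\preceq(1+18n\varepsilon)M'$, and the same holds with $M$ and $M'$ exchanged.

If $X$ and $X'$ differ in column $j$, then $x=(-Xe_j;\,e_j)$ satisfies $\|F_Xx\|=\delta$ and $\|F_{X'}x\|\ge4\delta$. This gives $x^\top M'x\ge\frac{16}3x^\top Mx$, a contradiction. Hence $X=X'$. It follows that $\|G-G'\|\le27n\varepsilon$, so $G=G'$. There are therefore at least $(4n\delta)^{-q}(56n^2\varepsilon)^{-N}$ distinct messages.

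**Proof of (c).** Fix an integer $b\ge2$ and let $J=\lfloor\log_b(1/\delta)\rfloor$. Use the blocks from (a) with $X=n^{-1}\sum_{j=1}^Jb^{-j}X_j$, where the $X_j$ have independent uniform entries in $\{0,\dots,b-1\}$.

Suppose we are given the message, the random bits, and $X_1,\dots,X_{j-1}$. Run process 2 on each of the $b^q$ possible truncations $Y$ of $X$ to $j$ digits, and select one that minimizes $\hat\sigma_{k+1}$. All runs satisfy (5) with probability at least $1-\beta b^q$. The true truncation has $d(X,Y)\le2b^{-j}$, so in this event the selected one has $\|X-Y\|\le72b^{-j}$. This leaves $O_n(1)$ candidates for $X_j$.

The conditional entropy of $X_j$ is thus at most $O_n(1)+\beta b^q\,q\log b$. By the chain rule, the message has entropy at least $J\bigl((1-\beta b^q)\,q\log b-O_n(1)\bigr)$. Divide by $\log\kappa$, let $\kappa\to\infty$ and $\beta\to0$, and then let $b\to\infty$. ∎

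### 4.2 Randomized interactive protocols

Equality is cheap to test with randomization, so a different argument is needed here. We hide a small matrix in a Schur complement that depends bilinearly on the data of the two processes.

**Theorem 3.** *There is an absolute constant $C$ such that, for $\varepsilon\le n^{-C}$, every randomized protocol that achieves (1) on $\mathcal A_\kappa$ with failure probability $1/3$ costs at least*

$$\lfloor n^2/8\rfloor\log\kappa-O(n^2\log n),$$

*regardless of the number of rounds.*

*Proof.* Let $c$ be an integer nearest to $n/4$, and set $s=n-2c$ and $d=c^2$. Then $sc=n^2/8-2(c-n/4)^2=\lfloor n^2/8\rfloor$. We write $\mathcal Ff(\Xi)=\int f(E)e^{-\mathrm i\langle\Xi,E\rangle}\,dE$, with the trace inner product.

**A test function.** Let $k=n^3$ and $r=4kc$. On $\mathbb R^{c\times c}$ define

$$\omega_0(E)=\cos(\operatorname{tr}E)\prod_{i,j}\Bigl(\frac{\sin(E_{ij}/r)}{E_{ij}/r}\Bigr)^{2k}.$$

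Its Fourier transform is supported within entrywise distance $1/(2c)$ of $\pm I$, and hence within spectral distance $1/2$. Let $\omega_1(E)$ be the average of $\omega_0(UEV)$ over independent Haar orthogonal $U$ and $V$. Then $\omega_1$ depends only on the singular values of its argument. Its transform is supported on matrices whose singular values lie in $[1/2,3/2]$, and in particular in $[-3/2,3/2]^d$.

Fourier inversion gives $1=\omega_1(0)\le(3/(2\pi))^d\|\omega_1\|_{L^1}$, so $\|\omega_1\|_{L^1}\ge1$. Put $\omega=\omega_1/\|\omega_1\|_{L^1}$. Then

$$|\mathcal F\omega|\le1,\qquad\mathcal F\omega(\Xi)=0\quad\text{if }|\det\Xi|<2^{-c}.\tag{6}$$

**Stability of its sign.** Let $E$ have density $|\omega|$. Set $\rho=2cr$, $\xi=1/(200d)$, and $\tau=\xi/(100d)$, so that $\rho$ and $1/\tau$ are $n^{O(1)}$. Call $E$ *good* if its singular values lie in $[\tau,\rho]$ and $\omega$ has constant nonzero sign on $\{E':\|E'-E\|\le\tau\}$. We show that $E$ is good with probability at least $0.95$.

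First, $\|E\|>\rho$ forces some entry to exceed $2r$ in modulus. Each factor in the product defining $\omega_0$ has integral at most $4r$, and at most $4r\cdot4^{-k}$ outside $[-2r,2r]$. By orthogonal invariance, $\Pr(\|E\|>\rho)\le d(4r)^d4^{-k}<0.01$, where we used $4r\le4^{2n}$ and $d\le n^2/4$.

Second, Bernstein's inequality [2, Chapter 11] states that $\|\partial_jf\|_{L^1}\le a\|f\|_{L^1}$ whenever $\mathcal Ff$ is supported in $[-a,a]^d$. Apply it to each term of the Taylor series of the entire function $\omega$. This gives

$$\int\sup_{H\in[-\xi,\xi]^d}|\omega(E+H)-\omega(E)|\,dE\le e^{3d\xi/2}-1<0.01.\tag{7}$$

Wherever the sign condition fails, the integrand is at least $|\omega(E)|$. That event therefore has probability below $0.01$.

Third, let $H$ be uniform on $[-\xi,\xi]^d$ and independent of $E$. If $\sigma_c(E+H)<\tau$, then some column is within $\sqrt c\,\tau$ of the span of the others. A unit normal to this span has a coordinate of modulus at least $c^{-1/2}$, so the probability is at most $c\tau/\xi$ for each column. By (7), the densities of $E$ and $E+H$ differ by at most $0.01$ in $L^1$. Hence $\Pr(\sigma_c(E)<\tau)\le0.02$.

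**The input distribution.** Put $\gamma=\tau/(1000n\rho)$ and $\delta=4/(\tau\kappa)$, and choose $C$ so that $\varepsilon\le\tau/(100\rho)$. We may assume $\delta\rho\le\gamma$, since otherwise $\kappa\le n^{O(1)}$ and the bound is trivial.

Let $P\in\mathbb R^{s\times c}$, $Q\in\mathbb R^{c\times s}$, and $S\in\mathbb R^{c\times c}$ have uniform entries in $[-\gamma,\gamma]$, independent of each other and of $E$. With $T=S+QP+\delta E$, define $A$ by

$$2A=\begin{bmatrix}I&0&S\\0&I&P\\I&Q&T\end{bmatrix}=\begin{bmatrix}I&0&0\\0&I&0\\0&Q&I\end{bmatrix}\begin{bmatrix}I&0&0\\0&I&0\\I&0&\delta E\end{bmatrix}\begin{bmatrix}I&0&S\\0&I&P\\0&0&I\end{bmatrix}.$$

Process 1 holds the first two block rows, and process 2 holds the third.

The outer factors are within $n\gamma$ of $I$. The middle factor is orthogonally equivalent to the direct sum of $I_s$ and the blocks $\left[\begin{smallmatrix}1&0\\1&x_j\end{smallmatrix}\right]$ with $x_j=\delta\sigma_j(E)$. Such a block has determinant $x_j$ and norm between $\sqrt2$ and $(2+x_j^2)^{1/2}$. For good $E$, it follows that $\sigma_{n-c+j}(A)$ equals $\delta\sigma_j(E)/\sqrt8$ up to relative error $3n\gamma$, and that $A\in\mathcal A_\kappa$.

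A successful run therefore determines each $\sigma_j(E)$ within $\rho(3n\gamma+2\varepsilon)<\tau/2$. Evaluating $\omega$ at these estimates gives the sign of $\omega(E)$.

Let the protocol have cost $t$, and cut it off after $t$ bits on inputs outside $\mathcal A_\kappa$. Process 2 then announces its guess $f=\pm1$ of this sign. Define the boxes

$$\mathcal X=[-\gamma,\gamma]^{sc+d},\qquad\mathcal Y=[-\gamma,\gamma]^{sc}\times[-3\gamma,3\gamma]^d.$$

We always have $(P,S)\in\mathcal X$, and $(Q,T)\in\mathcal Y$ when $E$ is good. Replace $f$ by $0$ outside $\mathcal X\times\mathcal Y$. The expectation of $f\operatorname{sign}\omega(E)$ is then at least $0.95/3-0.05>1/4$. Fixing the random bits suitably, we obtain

$$\frac14\le(2\gamma)^{-2sc-d}\int_{\mathcal X\times\mathcal Y}f\psi,\qquad\psi=\delta^{-d}\,\omega\Bigl(\frac{T-S-QP}{\delta}\Bigr).\tag{8}$$

**Cancellation on rectangles.** We claim that every measurable rectangle $\mathcal R=\mathcal X'\times\mathcal Y'\subseteq\mathcal X\times\mathcal Y$ satisfies

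$$\Bigl|\int_{\mathcal R}\psi\Bigr|\le(4\pi\delta)^{sc/2}\operatorname{vol}(\mathcal R)^{1/2}.\tag{9}$$

Define

$$u_\Xi(P)=\int1_{\mathcal X'}(P,S)\,e^{-\mathrm i\langle\Xi,S\rangle}\,dS,\qquad v_\Xi(Q)=\int1_{\mathcal Y'}(Q,T)\,e^{\mathrm i\langle\Xi,T\rangle}\,dT.$$

Since $\langle\Xi,QP\rangle=\langle Q^\top\Xi,P\rangle$, Fourier inversion yields

$$\int_{\mathcal R}\psi=(2\pi)^{-d}\int\mathcal F\omega(\delta\Xi)\int v_\Xi(Q)\,(\mathcal Fu_\Xi)(Q^\top\Xi)\,dQ\,d\Xi.$$

The map $Q\mapsto Q^\top\Xi$ has Jacobian $|\det\Xi|^s$. By (6), this is at least $(2\delta)^{-sc}$ whenever $\mathcal F\omega(\delta\Xi)\ne0$. The Cauchy–Schwarz inequality and Plancherel's identity then bound the inner integral by $(4\pi\delta)^{sc/2}\|u_\Xi\|_{L^2}\|v_\Xi\|_{L^2}$. Applying both once more in the variable $\Xi$, with $|\mathcal F\omega|\le1$, gives (9).

**Counting transcripts.** The transcripts, including the announced sign, partition $\mathcal X\times\mathcal Y$ into at most $2^{t+1}$ rectangles on which $f$ is constant. Their total volume is $(2\gamma)^{2sc+2d}3^d$. Summing (9) by Cauchy–Schwarz and substituting into (8), we find

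$$\tfrac14\le2^{(t+1)/2}\,3^{d/2}\,(\pi\delta/\gamma^2)^{sc/2}.$$

Since $\gamma^2/(\pi\delta)\ge\kappa\,n^{-O(1)}$, this gives $t\ge sc\log\kappa-O(n^2\log n)$. ∎

**Remark 2.** Theorem 3 also holds for inputs stored in a binary working precision $\boldsymbol u\le1/(4n\kappa)$. Each process can round its entries to multiples of $\boldsymbol u$, which moves the singular values by at most $1/(8\kappa)$. For good $E$, the matrix stays in $\mathcal A_\kappa$, and the estimates of $\sigma_j(E)$ acquire an additional error below $\tau/2$.

## 5 Sharpness of the randomized bound

We now attain the coefficient $\lfloor n^2/8\rfloor$. Let $M_i=A_i^\top A_i$ and $M=M_1+M_2$. The protocol evaluates

$$\Phi(\lambda)=2\lambda(M+2\lambda I)^{-1}$$

along a decreasing sequence of shifts $\lambda$.

A matrix is *common* if both processes know it. We call $W$ a *preconditioner* for $K$ if $\frac14I\preceq W^\top KW\preceq I$. Section 5.1 shows that $\Phi(\lambda)$ is cheap to evaluate given a suitable common preconditioner. Section 5.2 constructs preconditioners, and Section 5.3 combines the two.

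### 5.1 Evaluating the resolvent

**Lemma 1.** *Let $\lambda>0$, let $J$ be common and nonsingular, and put*

$$X_i=\bigl(I+J^\top(M_i+\lambda I)J\bigr)^{-1}.$$

*Let $(K_1,K_2)$ be either $(X_1,X_2)$ or $(I-X_1,I-X_2)$. Suppose that $K=K_1+K_2$ satisfies $K\preceq\frac{15}8I$ and has a common preconditioner $W$. Then, for $0<\eta<1$, both processes can obtain $\Phi(\lambda)$ within $\eta$ in norm by exchanging $O(n^2\log(n/\eta))$ bits.*

*Proof.* For either choice of the $K_i$,

$$H:=X_1+X_2-2X_1X_2=K-2K_1K_2.$$

We have $J^\top(M+2\lambda I)J=X_1^{-1}HX_2^{-1}$. With $C_i=\sqrt\lambda\,JX_iW$, it follows that

$$\Phi(\lambda)=2C_2(W^\top HW)^{-1}C_1^\top,\qquad W^\top HW=\sum_{i=1}^2W^\top K_iW-2(K_1W)^\top(K_2W).\tag{10}$$

Process $i$ knows $W^\top K_iW$, $K_iW$, and $C_i$. The first two have norm at most 1 because $0\preceq K_i\preceq I$. So does the third, since $\lambda J^\top J\preceq X_i^{-1}-I$ gives

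$$C_i^\top C_i\preceq W^\top(X_i-X_i^2)W\preceq W^\top K_iW.$$

Finally,

$$H+H^\top=K(2I-K)+(K_1-K_2)^2\succeq K/8,$$

so $\|(W^\top HW)^{-1}\|\le64$. By (10), it suffices to exchange the six local matrices with errors equal to a small constant multiple of $\eta$. ∎

### 5.2 Computing a common preconditioner

Algorithm 3 applies iterative refinement to an approximate null space of $K=K_1+K_2$. It maintains common matrices $W_1\in\mathbb R^{n\times r}$ and $W_2\in\mathbb R^{n\times c}$ with $r+c=n$, and common diagonal matrices $\Lambda_1,\Lambda_2$ with $\Lambda_1+\Lambda_2=I_r$.

We say that process $i$ *sees* an index $l$ if $(\Lambda_i)_{ll}\ge1/64$. Every index is seen by at least one process. The saving comes from the indices seen by both, for which the correction needs only to be checked.

> **Algorithm 3.** Common preconditioner for $K_1+K_2$
>
> **Input:** $K_i$ on process $i$, and $\theta=2^{-b}$.
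>
> Start with $r=0$ and $W_2=I$. Repeat the following while $c>0$.
>
> 1. If fewer than $c$ indices are seen by both processes, go to Line 5.
> 2. For each index $l$ that it sees, process $i$ rounds $(W_1^\top K_iW_2)(l,:)/(128\,\theta\,(\Lambda_i)_{ll})$ to an integer vector.
> 3. If only one process sees $l$, it sends its vector. Otherwise, process 1 sends its vector modulo 7, and process 2 replaces its own by the nearest vector with these residues. Each process stacks its $r$ vectors and multiplies by $128\theta$ to form $G$.
> 4. Test whether the two copies of $G$ are equal, and whether $W_2'=(W_2-W_1G)/\theta$ satisfies $\|K_i^{1/2}W_2'\|\le100n$ for both $i$. If so, set $W_2\gets W_2'$ and return to Line 1.
> 5. Exchange symmetric approximations of $[W_1,W_2]^\top K_i[W_1,W_2]$ with error at most $\theta^6$. Take the first column $w$ of $W_2$ for which the principal submatrices $E_i$ corresponding to $[W_1,w]$ satisfy $E_1+E_2\succeq\theta^3I$.
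> 6. Choose a common $S$ such that $S^\top(E_1+E_2)S=I$ and $S^\top E_1S$ is diagonal. Set $W_1\gets[W_1,w]S$ and $\Lambda_i\gets S^\top E_iS$, and delete $w$ from $W_2$.
>
> **Output:** $W_1/\sqrt2$.

**Lemma 2.** *Let $K_1,K_2\succeq0$ satisfy $4^{-h-1}I\preceq K_1+K_2\preceq I$, where $h\ge0$. Suppose that at least $n$ of their $2n$ eigenvalues are at least $1/32$. If $b$ is sufficiently large in terms of $n$ and the equality tests are answered correctly, then Algorithm 3 returns a common preconditioner for $K_1+K_2$. It uses at most $h/b+O_n(1)$ equality tests and*

$$\lfloor n^2/8\rfloor\,h+O_n(b+h/b)$$

*further bits.*

*Proof.* Let $j$ count the updates accepted in Line 4. We maintain the invariants

$$\|W_1^\top K_iW_1-\Lambda_i\|\le\theta^2,\qquad\|K_i^{1/2}W_2\|\le100n,\qquad\|W_1y+W_2z\|\ge\theta^{-j}\|z\|\ \ \text{for all }y,z.\tag{11}$$

They hold initially and are preserved by an accepted update. They also imply that $[W_1,W_2]$ is nonsingular. Define

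$$G_*=(W_1^\top KW_1)^{-1}W_1^\top KW_2,\qquad Z=W_2-W_1G_*.$$

Then $W_1^\top KZ=0$ and $\|G_*\|=O_n(1)$.

**A small residual leads to acceptance.** Suppose that $\|K^{1/2}Z\|\le\theta$. Let $\mathcal V_i$ be spanned by the eigenvectors of $K_i$ with eigenvalues at least $1/32$. Write a unit vector $x\in\mathcal V_i$ as $W_1y+Zz$. By (11), $\|z\|\le1$, so

$$\|K_i^{1/2}W_1y\|\ge32^{-1/2}-\theta,\qquad(1-2\theta^2)\|y\|^2\le\|K^{1/2}W_1y\|^2\le x^\top Kx\le1.$$

For small $\theta$, this gives $y\ne0$ and $y^\top\Lambda_iy\ge\|y\|^2/64$. The map $x\mapsto y$ is linear, so by the Courant–Fischer theorem process $i$ sees at least $\dim\mathcal V_i$ indices. Hence at least $n-r=c$ indices are seen by both, and Line 2 is reached.

Next,

$$W_1^\top K_iW_2-\Lambda_iG_*=(W_1^\top K_iW_1-\Lambda_i)G_*+W_1^\top K_iZ$$

has norm at most $2\theta$. Every integer in Line 2 is therefore within $3/2$ of the corresponding entry of $G_*/(128\theta)$. The integers of the two processes differ by at most 3, so Line 3 makes the two copies of $G$ equal. Moreover, $\|G-G_*\|\le192\,\theta\sqrt{rc}\le96n\theta$, which gives

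$$\|K_i^{1/2}W_2'\|\le1+96n(1+\theta^2)\le100n.$$

The update is accepted.

**Otherwise the rank increases.** If Line 5 is reached, then $\|K^{1/2}Z\|>\theta$. Some column $z$ of $Z$ thus has $z^\top Kz>\theta^2/n$. For the corresponding column $w$ of $W_2$, the matrix $[W_1,w]^\top K[W_1,w]$ has norm $O_n(1)$ and determinant $\det(W_1^\top KW_1)\,z^\top Kz\ge\theta^2/(2n)$. Its smallest eigenvalue is at least $2\theta^3$ for small $\theta$, so Line 5 finds a column.

Since $\|S\|^2\le\theta^{-3}$, the first invariant holds after Line 6. The other two are inherited.

**Cost.** Lines 5 and 6 run $n$ times, at $O_n(b)$ bits each. After an accepted update, (11) gives

$$2^{-h-1}\theta^{-j}\le\|K^{1/2}W_2\|\le200n.$$

Hence Lines 2–4 run at most $h/b+O_n(1)$ times.

In each such run, at most $r-c=n-2c$ vectors are sent in full. Each consists of $c$ integers of modulus $O_n(1/\theta)$. Apart from the equality test, the run therefore costs at most

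$$c(n-2c)\,b+O_n(1)\le\lfloor n^2/8\rfloor\,b+O_n(1)$$

bits. Adding these costs proves the lemma. ∎

### 5.3 The complete protocol

Lemma 2 requires $n$ large local eigenvalues. We secure them by switching between the two choices in Lemma 1 at the median eigenvalue of $M_1$ and $M_2$.

**Theorem 4.** *Let $L=\log\kappa$ be sufficiently large in terms of $n$. There is a randomized two-process protocol that achieves (1) on $\mathcal A_\kappa$ with failure probability at most $1/L$ and cost at most*

$$\lfloor n^2/8\rfloor\,L+O_n\bigl(L^{2/3}\log L+\log(1/\varepsilon)\bigr).$$

*Proof.* Let $\nu$ be the $n$th largest of the $2n$ eigenvalues of $M_1$ and $M_2$. Clearly $\nu\le1$. Also $\nu\ge\kappa^{-2}/2$, since otherwise a unit vector $x$ orthogonal to all eigenvectors with eigenvalue at least $\kappa^{-2}/2$ would satisfy $x^\top Mx<\kappa^{-2}$.

By exchanging the binary exponents of their eigenvalues in this range, the processes find the power of two $\lambda_*$ with $\lambda_*\le\nu<2\lambda_*$. This takes $O(n\log L)$ bits.

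The shift decreases from $2$ to $\lambda_*$ in a first stage, and from $\lambda_*$ to $\kappa^{-2}/8$ in a second. For each stage we choose matrices $K_i(\lambda)$ of the form in Lemma 1, with sum $K(\lambda)$, such that:

1. $K(\lambda)\preceq\frac{15}8I$.
2. At least $n$ of the $2n$ eigenvalues of $K_1(\lambda)$ and $K_2(\lambda)$ are at least $1/4$.
3. $(\lambda'/\lambda)K(\lambda)\preceq K(\lambda')\preceq K(\lambda)$ for $\lambda'\le\lambda$.
4. $I/\sqrt2$ is a preconditioner at the first shift of the stage.

**Decreasing the shift.** Let $W$ be a common preconditioner for $K(\lambda)$, and let $\lambda'=4^{-h}\lambda$ belong to the same stage. Property 1 gives $W^\top W\succeq I/8$. By properties 2 and 3, the matrices $W^\top K_i(\lambda')W$ then satisfy the hypotheses of Lemma 2. If Algorithm 3 returns $W'$ for them, then $WW'$ is a common preconditioner for $K(\lambda')$.

**First stage.** Take $J=\lambda^{-1/2}I$ and $K_i(\lambda)=X_i=\lambda(M_i+2\lambda I)^{-1}$. Properties 1 and 3 are immediate. At least $n$ local eigenvalues $\mu$ satisfy $\mu\le2\lambda_*\le2\lambda$, and for these $\lambda/(\mu+2\lambda)\ge1/4$. This is property 2. Property 4 follows from $\frac45I\preceq K(2)\preceq I$.

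**Second stage.** Let $W_*$ be the last preconditioner of the first stage, and put

$$Z_i=\lambda_*W_*^\top(M_i+2\lambda_*I)^{-1}W_*,\qquad J=\lambda_*^{-1/2}W_*^{-\top}.$$

Then $\frac14I\preceq Z_1+Z_2\preceq I$, and

$$J^\top(M_i+2\lambda_*I)J=Z_i^{-1}\succeq I.\tag{12}$$

Keep this $J$ fixed and take

$$K_i(\lambda)=I-X_i=\phi\bigl(J^\top(M_i+\lambda I)J\bigr),\qquad\phi(x)=\frac{x}{1+x}.$$

For $\lambda\le\lambda_*$, we have $X_i\succeq(I+Z_i^{-1})^{-1}\succeq Z_i/2$. Hence $X_1+X_2\succeq I/8$, which is property 1.

Let $\mathcal V_i$ be spanned by the eigenvectors of $M_i$ with eigenvalues at least $\lambda_*$. The dimensions of $\mathcal V_1$ and $\mathcal V_2$ add up to at least $n$. If $Jy\in\mathcal V_i$, then (12) gives

$$y^\top J^\top M_iJy\ge\tfrac13\,y^\top Z_i^{-1}y\ge\tfrac13\|y\|^2.$$

Since $\phi(1/3)=1/4$, property 2 follows.

Property 3 holds because $\phi$ is operator monotone and $\phi(ax)\ge a\phi(x)$ for $0\le a\le1$. Finally, (12) gives $J^\top(M_i+\lambda_*I)J\succeq I/2$, so $K(\lambda_*)\succeq\frac23I$. Together with property 1, this gives property 4.

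**Cost of the preconditioners.** Let $h_0=L^{2/3}$ and $b=\lceil L^{1/3}\rceil$. Cover the two stages by $O(L^{1/3})$ steps with $h\le h_0$. The values of $h$ add up to $L+2$. By Lemma 2, all steps together use $\lfloor n^2/8\rfloor L+O_n(L^{2/3})$ bits and $O_n(L^{2/3})$ equality tests.

We implement each test by comparing $\lceil2\log L\rceil$ random parities. Equal matrices always pass, and unequal ones pass with probability at most $L^{-2}$. For large $L$, all tests are correct with probability at least $1-1/L$. A run is aborted if it exceeds the stated cost or cannot continue, which can happen only after an incorrect test.

**Recovering the singular values.** The eigenvalues of $\Phi(\lambda)$, in increasing order, are

$$\rho_k(\lambda)=\frac{2\lambda}{\sigma_k^2(A)+2\lambda}.$$

Use Lemma 1 and Weyl's inequality to estimate them within $0.1$ at every shift. This costs $O_n(L^{1/3})$ bits in total.

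We have $\rho_k\ge0.8$ at the first shift and $\rho_k\le0.2$ at the last. For each $k$, let $\lambda$ be the first shift at which the estimate is at most $1/2$. At the preceding shift $\rho_k\ge0.4$, and therefore

$$0.4\cdot4^{-h_0}\le\rho_k(\lambda)\le0.6.$$

Apply Lemma 1 again at this shift with $\eta=4^{-h_0}\varepsilon/10$. This gives both $\rho_k$ and $1-\rho_k$ with relative error at most $\varepsilon/4$. The formula $\sigma_k^2(A)=2\lambda(1-\rho_k)/\rho_k$ then yields (1). These $n$ evaluations cost $O_n(h_0+\log(1/\varepsilon))$ bits. ∎

## 6 Conclusions

For large $n$, the part of the message length in [3] that is due to ill-conditioning can be reduced by a factor of four, while keeping the single synchronization and the invariance under column scaling. No deterministic algorithm does better. No randomized algorithm gains more than a factor of eight, and this factor is attained for the singular values of a matrix in $\mathcal A_\kappa$ held by two processes.

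These results count communication only. We have not analyzed local rounding errors or run experiments, and the lower-order terms matter at IEEE precisions, so we claim no speedup in practice. Theorem 4 uses many synchronizations and depends on $\kappa(A)$. For randomized two-process protocols that must handle arbitrary column scalings, our bounds place the optimal coefficient of $\log\kappa(B)$ between $\lfloor n^2/8\rfloor$ and $\lfloor n^2/4\rfloor$, and its value remains open.
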